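# How many subtour elimination constraints does orientation save in the minimum branch vertices spanning tree problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Branch Vertices Problem asks for a spanning tree of an $n$-vertex graph with as few vertices of degree at least three as possible. Silvestri, Laporte and Cerulli gave an undirected and a hybrid formulation for it. The two have the same linear relaxation before cuts are added, yet the hybrid one is much faster. We ask how many subtour elimination constraints the undirected *integer* program needs to reach a bound that the hybrid *linear* program gives with its cuts. If that bound exceeds $K-1$ and $1\le j<K$, then $n(9n/K)^j$ constraints suffice to prove that the optimum exceeds $j$. For $p=2(K-j)$ and $n\ge 30jp\lceil\log_2p\rceil$, we construct graphs that require $\big(\Omega(n/(jp\log^2p))\big)^j$ constraints, although the rounded hybrid bound is optimal for every root without any of them. The separation is exponential already on planar graphs of maximum degree four, for suitable roots. We also describe the projection of the hybrid relaxation, which yields a root-independent undirected formulation.

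*Keywords:* Spanning tree; Branch vertices; Branch-and-cut; Subtour elimination constraints

## 1. Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and $m$ edges. A *branch vertex* of a subgraph is a vertex of degree at least three in it. The Minimum Branch Vertices Problem (MBVP) is to determine the least number $\mathrm{opt}(G)$ of branch vertices in a spanning tree of $G$. It arises in optical networks, where branch vertices require light-splitting switches, and it is NP-hard [8].

Exact methods were developed by Carrabs et al. [2], Marín [12] and Melo et al. [13]. Silvestri et al. [14] compare two branch-and-cut algorithms. The first uses edge variables and subtour elimination constraints (SECs). The second, based on a *hybrid* formulation, also orients the tree away from an arbitrary root. Both use degree cuts related to those of Lucena et al. [11]. Silvestri et al. prove that orientation alone does not change the linear relaxation. Nevertheless, their hybrid algorithm solves all their benchmark instances, while the undirected one fails on thirteen of the small and medium ones.

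We ask whether better branching or better general-purpose cuts could always make up for the missing orientation. To this end we allow the undirected algorithm to solve integer programs for free, and we count only the SECs it needs. Our results are as follows.

- If the hybrid bound exceeds $K-1$ and $1\le j<K$, then $n(9n/K)^j$ SECs prove $\mathrm{opt}(G)>j$. They are obtained by enumerating candidate sets of branch vertices (Theorem 1).
- On some planar graphs of maximum degree four, $2^{n/11-1}$ SECs are needed to prove optimality. The hybrid formulation needs none for suitable roots, and exponentially many for all other roots (Theorem 2). With maximum degree three, $n$ SECs always match the hybrid bound (Proposition 2).
- Enumeration is essentially optimal in the worst case when $j$ or $K-j$ is bounded and $n$ is large enough (Theorem 3). In particular, for fixed $a,\varepsilon>0$ there are graphs on which any $n^a$ SECs prove only a constant bound, while the hybrid linear program proves about $n^{1-\varepsilon}$ for every root (Corollary 1).
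- The advantage of the hybrid relaxation is recovered by an explicit family of undirected inequalities, separable in polynomial time (Theorem 4).

The closest earlier work concerns the traveling salesman problem. Vercesi and Buchanan [15] study the least number of SECs that proves a tour optimal, and our measure is the analogue of theirs. Chvátal et al. [3] and Dey et al. [5] give exponential lower bounds on cutting-plane proofs and on branch-and-bound trees. Kaibel and Weltge [10] show that describing all spanning trees of a complete graph without extra variables takes exponentially many inequalities. Their bound also holds for arborescences, so it does not distinguish directed from undirected models. We adapt their two-track construction and their midpoint argument in Section 3. Finally, Bodur et al. [1] show that split cuts can be stronger in an extended formulation than in the original space. We know of no earlier exponential separation between formulations of the MBVP, and of no earlier estimate of the trade-off in Theorems 1 and 3.

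Section 2 recalls the formulations and proves the upper bounds. Sections 3 and 4 contain the lower bounds. The projection is derived in Section 5, and conclusions follow in Section 6.

## 2. Formulations and upper bounds

Let $\delta(v)$ be the set of edges incident with $v$, and let $E(S)$ be the set of edges with both ends in $S$. We write $x(F)=\sum_{e\in F}x_e$, and similarly for other vectors. The *undirected formulation* of [14], including its degree cuts, minimizes $y(V)$ over binary vectors $x\in\{0,1\}^E$ and $y\in\{0,1\}^V$ subject to

$$x(E(S))\le |S|-1\qquad S\subset V,\ |S|\ge3 \tag{1}$$

$$x(E)=n-1 \tag{2}$$

$$x(W)-2\le(|W|-2)\,y_v\qquad v\in V,\ W\subseteq\delta(v),\ |W|\ge3 \tag{3}$$

$$2y_v\le x(\delta(v))-1\qquad v\in V. \tag{4}$$

Constraints (1) are the SECs. Together with (2) and $0\le x\le1$, they describe the spanning tree polytope $P_{STP}$ [7].

The *hybrid formulation* with root $r$ adds binary variables $z_{uv}$ and $z_{vu}$ for every edge $uv$. With $\delta^-(v)$ and $\delta^+(v)$ denoting the arcs that enter and leave $v$, its additional constraints are

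$$x_{uv}=z_{uv}+z_{vu}\qquad uv\in E \tag{5}$$

$$z(\delta^-(v))=1\qquad v\ne r \tag{6}$$

$$z(W)-1\le(|W|-1)\,y_v\qquad v\ne r,\ W\subseteq\delta^+(v),\ |W|\ge2. \tag{7}$$

The cuts (3) and (7) are inequalities (18) and (34) of [14]. The other directed constraints of that formulation, and the case $W=\delta^+(v)$ of (7), follow from (2), (3), (5), (6) and the bounds.

Let $\mathrm{lb}_r(G)$ be the value of the linear relaxation of (1)–(7), and let $\mathrm{lb}^0_r(G)$ be its value without any SEC. Then $\mathrm{lb}_r^0(G)\le\mathrm{lb}_r(G)\le\mathrm{opt}(G)$.

### 2.1. Counting subtour elimination constraints

For $F\subseteq E$, let $x^F$ be its incidence vector and $y^F$ that of its branch vertices. The binary solutions of (2)–(4) are exactly the points $(x^F,y^F)$ for which $F$ has $n-1$ edges and leaves no vertex isolated. We call such a set $F$ a *decoy* if it is not a tree.

**Definition 1.** For an integer $0\le j<\mathrm{opt}(G)$, let $\sigma_j(G)$ be the least number of SECs whose addition to the integer program (2)–(4) raises its optimum above $j$. Let $\sigma_j^r(G)$ be the same number for the integer program (2)–(7).

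Thus $\sigma_j(G)$ is the size of a smallest family of SECs that cuts off every decoy with at most $j$ branch vertices.

A *branch-and-cut proof* of $\mathrm{opt}(G)>j$ is a search tree in which every branching preserves all integer points, and the linear program at every leaf is infeasible or has value greater than $j$. Part (b) below uses the Helly argument of Dadush and Tiwari [4].

**Proposition 1.** *Consider such a proof for the undirected formulation.*

*(a) Suppose that every cut other than an SEC is valid for all binary points satisfying (2)–(4), the generated SECs and the branching decisions at its node. Then at least $\sigma_j(G)$ SECs are generated.*

*(b) Suppose instead that all SECs are present from the start, and that all cuts are split cuts. Then the number of leaves plus the number of cuts is at least $\sigma_j(G)/(2(m+n+1))$.*

**Proof.** (a) Suppose a decoy with at most $j$ branch vertices satisfies all generated SECs. It then satisfies every constraint along some path from the root node to a leaf. The linear program at this leaf has value at most $j$, a contradiction.

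(b) By Helly's theorem, an inconsistent finite system of strict or weak linear inequalities in $\mathbb R^{m+n}$ has an inconsistent subsystem with at most $m+n+1$ members. Apply this at each leaf, after adding $y(V)\le j$. Apply it also to both sides of the disjunction that defines each cut, after adding the negation of the cut. If we retain only the SECs in these subsystems, the tree is still a proof, and (a) applies to it. □

Part (a) holds in the same way for $\sigma^r_j(G)$. On 2-connected graphs it covers the cuts used in [14], provided that each 2-cocycle inequality is counted as the two SECs that imply it. It does not cover symmetry or dominance reductions, which discard feasible integer points.

### 2.2. Upper bounds

The next lemma is implicit in the greedy proof of Edmonds' theorem [7].

**Lemma 1.** *Let $X\subseteq[0,1]^E$ be a polytope disjoint from $P_{STP}$. There are at most $n$ SECs such that no point of $X$ satisfies (2) and all of them.*

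**Proof.** By separation, there is a cost vector $c$ with $c\cdot x<c\cdot x^T$ for all $x\in X$, where $T$ is a minimum spanning tree for $c$. Put $E_t=\{e:c_e\le t\}$. The components of the graphs $(V,E_t)$, over all $t$, form a laminar family. It has fewer than $n$ members with at least two vertices. Take the SECs of those members to which (1) applies.

If $x\in[0,1]^E$ satisfies (2) and these SECs, then $x(E_t)$ is at most $n$ minus the number of components of $(V,E_t)$. By Kruskal's algorithm, this bound equals $|T\cap E_t|$. With $\bar c=\max_e c_e$, we obtain

$$c\cdot x=\bar c\,(n-1)-\int_{-\infty}^{\bar c}x(E_t)\,dt\ \ge\ c\cdot x^T .$$

Hence $x\notin X$. □

Every $x\in P_{STP}$ has an *orientation*, that is, a vector $z\ge0$ satisfying (5) and (6). To obtain one, write $x$ as a convex combination of trees and direct each tree away from $r$.

**Theorem 1.** *Let $1\le j<K$ be integers. If $\mathrm{lb}_r(G)>K-1$ for some root $r$, then*

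$$\sigma_j(G)\le n\,(9n/K)^j .$$

**Proof.** Let $Y\subseteq V$ with $|Y|\le K-1$, and put

$$X_Y=\{x\in[0,1]^E:\ x(\delta(v))\le2\text{ for all }v\notin Y\}.$$

Suppose that $x\in X_Y\cap P_{STP}$, and let $z$ be an orientation of $x$. Set $t_v=x(\delta(v))-2$ and $y_v=\min\{1,\max\{0,t_v\}\}$. Constraints (3) and (7) hold trivially if $y_v=1$. Otherwise their left-hand sides are at most $t_v\le y_v$, so they hold as well. Constraint (4) reads $2y_v\le1+t_v$, which is true because $t_v\ge-1$. Therefore $\mathrm{lb}_r(G)\le y(V)\le|Y|$, a contradiction.

By Lemma 1, at most $n$ SECs cut off all decoys whose branch vertices lie in $Y$.

Now let $q=\lfloor(K-1)/j\rfloor\ge1$, so that $K\le j(q+1)\le2jq$. Partition $V$ into $g=\lceil n/q\rceil$ blocks of size at most $q$. Since $K\le n$, we have $j\le g\le3nj/K$. Every set of at most $j$ vertices lies in a union $Y$ of $j$ blocks, and $|Y|\le K-1$. The number of such unions is at most $\binom gj\le(3en/K)^j\le(9n/K)^j$. □

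**Proposition 2.** *If $G$ has maximum degree at most three, then $\sigma_j(G)\le n$ for every root $r$ and every integer $0\le j<\mathrm{lb}_r(G)$.*

**Proof.** Let $X$ be the projection onto the $x$-space of the fractional solutions of (2)–(4) with $y(V)\le j$. Suppose that such a solution $(x,y)$ has $x\in P_{STP}$, and let $z$ be an orientation of $x$. For $v\ne r$ we have $z(\delta^+(v))=x(\delta(v))-1\le1+y_v$, by (3) and the bounds. Hence (7) holds and $\mathrm{lb}_r(G)\le j$, a contradiction. So Lemma 1 applies to $X$. □

## 3. Planar graphs of maximum degree four

For $k\ge1$, we first build a chain of cycles.

- For $1\le i\le k$, join two vertices $c_i$ and $c_i'$ by the two paths $c_i\,p_i^s\,b_i^s\,q_i^s\,c_i'$, where $s\in\{0,1\}$.
- Add the cycles $c_0'\,p_0\,b_0\,q_0$ and $c_{k+1}\,p_{k+1}\,b_{k+1}\,q_{k+1}$.
- For $0\le i\le k$, add a vertex $a_i$ adjacent to $c_i'$ and $c_{i+1}$.

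In the natural plane drawing of this chain, the *hubs*

$$b_0,\ b_1^0,\dots,b_k^0,\ b_{k+1},\ b_k^1,\dots,b_1^1$$

appear in this cyclic order on the outer face. Surround the chain by a cycle of length $2k+2$, called the *ring*. Assign the ring edges to the hubs in cyclic order, and join each hub $b$ to both ends of its ring edge. Let $u(b)$ be the clockwise first of these ends, and let $e(b)$ be the edge joining $b$ to $u(b)$.

The resulting graph $G_k$ is planar and 2-connected, and it has maximum degree four. It has $n=11(k+1)$ vertices and $16(k+1)$ edges.

**Theorem 2.** *The graph $G_k$ has the following properties.*

*(i) If $r$ is on the ring, then $\mathrm{lb}^0_r(G_k)=\mathrm{opt}(G_k)=k+1$.*

*(ii) $\sigma_k(G_k)\ge2^k$. More generally, consider any family of linear inequalities in $(x,y)$, each valid for the points $(x^T,y^T)$ of all spanning trees and each involving at most $t$ of the variables $y_v$. If the family raises the optimum of the integer program (2)–(4) above $k$, then it has at least $2^{k-t}$ members.*

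*(iii) If $r$ is not on the ring, then $\sigma_k^r(G_k)\ge2^{k-1}$.*

**Proof.** For $s\in\{0,1\}^k$, define an edge set $F_s$ with two components. The first component is the path $Q_s$ that

- starts with $p_0\,b_0\,q_0\,c_0'$,
- passes through every $a_i$ and through the hubs $b_i^{1-s_i}$, and
- ends with $c_{k+1}\,p_{k+1}\,b_{k+1}\,q_{k+1}$.

The second component is obtained from the ring. For each $i$, replace the ring edge of $b_i^{s_i}$ by the two-edge path through this hub, and attach $p_i^{s_i}$ and $q_i^{s_i}$ to the hub as leaves. This component has exactly one cycle. Thus $F_s$ is a decoy with exactly $k$ branch vertices.

(i) Adding $e(b_0)$ to $F_s$ and deleting the ring edge of $b_0$ gives a spanning tree with $k+1$ branch vertices.

For the lower bound, let $A$ consist of the $5(k+1)$ vertices named $a$, $p$ or $q$. Let $B$ consist of the $4(k+1)$ vertices named $b$, $c$ or $c'$. All neighbors of $A$ lie in $B$. By (7), the arcs from a hub $v$ into $A$ have total value at most $1+y_v$. Any other $v\in B$ has degree three, so (3), (5) and (6) give $z(\delta^+(v))\le1+y_v$. Summing (6) over $A$ yields $|A|\le|B|+y(B)$, that is, $y(B)\ge k+1$.

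(ii) The sets $X_i=\{b_i^0,b_i^1,u(b_i^0),u(b_i^1)\}$, $1\le i\le k$, are pairwise disjoint. Suppose that an inequality of the family is violated by both $F_s$ and $F_{s'}$, where $s_i\ne s_i'$. Put $b=b_i^{s_i}$ and $b'=b_i^{s_i'}$, and let

$$T=F_s-e(b)+e(b'),\qquad T'=F_{s'}-e(b')+e(b).$$

Each exchange breaks the cycle and joins the two components, so $T$ and $T'$ are spanning trees. Moreover $x^T+x^{T'}=x^{F_s}+x^{F_{s'}}$, and the exchanges alter no degree outside $X_i$.

If the inequality involved no $y_v$ with $v\in X_i$, it would therefore be violated by $T$ or by $T'$. Hence the vectors $s$ that it cuts off can differ only in a fixed set of at most $t$ coordinates. It thus cuts off at most $2^t$ of the $2^k$ decoys. The SECs are the case $t=0$.

(iii) A vertex $r$ outside the ring lies on $Q_s$ for at least $2^{k-1}$ vectors $s$. For each of these, direct $Q_s$ away from $r$, direct the cycle cyclically, and direct the pendant edges toward their leaves. This gives a binary solution of (2)–(7) of value $k$. By the proof of (ii), an SEC cuts off at most one of these solutions. □

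By Proposition 2, degree four is the smallest possible. Parts (i) and (iii) show that moving the root to a neighboring vertex can raise the number of SECs needed from zero to $2^{\Omega(n)}$.

## 4. A lower bound for every root

The next construction does not depend on a fortunate root, and it nearly matches Theorem 1. Recall that a *split graph* is one whose vertices can be partitioned into a clique and a stable set.

**Theorem 3.** *Let $1\le j<K$ be integers, $p=2(K-j)$, $\ell=\lceil\log_2p\rceil$ and $n\ge30jp\ell$. There is a 2-connected split graph $G$ on $n$ vertices such that $\mathrm{opt}(G)=K$, $\mathrm{lb}_r^0(G)\ge K-\frac12$ for every root $r$, and*

$$\sigma_j(G)\ \ge\ \left(\frac{n}{4800\,j\,p\,\ell^2}\right)^{j}.$$

We build $G$, and then define a random decoy with $j$ branch vertices that is unlikely to violate any fixed SEC.

### 4.1. The graph

Put $w=\lfloor n/(30jp\ell)\rfloor\ge1$, $N=jw$ and $D=N(2\ell+6)+2$. Take *layers* $0,\dots,D$, where layer $\tau$ consists of the vertices $(\tau,\lambda)$ with $\lambda\in\mathbb Z_p$.

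For $1\le t\le N$, *column* $t$ consists of the $2\ell+6$ layers starting at $\tau_t=(t-1)(2\ell+6)$. The vertices of layer $\tau_t+2\ell+3$ are its *hubs*. Those of layers $\tau_t+2\ell+1$ and $\tau_t+2\ell+5$ are its *guards*.

Divide the columns into $j$ *zones* of $w$ consecutive columns, so that each zone has $M=wp$ hubs. Zone $i$ receives two further vertices $a_i$ and $a_i'$. We add the following edges:

- the *straight edges* joining $(\tau,\lambda)$ to $(\tau+1,\lambda)$;
- for each column $t$ and each $0\le g<\ell$, the *shift edges* joining $(\tau_t+2g,\lambda)$ to $(\tau_t+2g+1,\lambda+2^g)$;
- the edges from $a_i$ to all guards of zone $i$, and from $a_i'$ to all hubs of zone $i$;
- the edges joining $(D-1,\lambda)$ to $(D,\lambda+1)$.

Let $A$ consist of the even layers and of all $a_i$ and $a_i'$. Let $B$ consist of the odd layers. Every edge so far joins $A$ to $B$. Each vertex of $B$ has exactly three neighbors in $A$, and each vertex of $A$ has at least two neighbors in $B$. Moreover,

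$$|A|-|B|=p+2j=2K.$$

Finally, add a set $C$ of new vertices to bring the total to $n$, and make $B\cup C$ a clique. Call $2p$ vertices of $C$ *reserved* and the others *free*. With $\Lambda=jwp\ell$, we have

$$|A|+|B|+2p=p(D+1)+2j+2p\le14\Lambda .$$

Since $n\ge30\Lambda$, there are at least $16\Lambda$ free vertices. The graph $G$ is a 2-connected split graph.

We describe a family of forests on $A\cup B$. At each of the $N\ell$ places where shift edges are available, select either all $p$ shift edges or all $p$ straight edges. Elsewhere select the straight edges. This partitions the layers into $p$ paths from layer $0$ to layer $D$, called *tracks*. Each track has one hub in every column.

Next choose a hub $v_i$ in each zone $i$, called a *center*. Remove $v_i$ and its two track neighbors from their track, and reconnect the two adjacent guards through $a_i$. Join $v_i$ to its three neighbors in $A$. The result covers $A\cup B$ by $j$ stars and $p$ paths. We call these paths *lanes*. A lane contains all hubs of its track except the centers.

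**Lemma 2.** *We have $\mathrm{opt}(G)=K$, and $\mathrm{lb}_r^0(G)\ge K-\frac12$ for every $r$.*

**Proof.** By (7), the arcs from $v\in B\setminus\{r\}$ into $A$ have total value at most $1+2y_v$. If $r\in B$, the arcs from $r$ into $A$ have total value at most $2+y_r$, by (3) and (5). Sum (6) over $A\setminus\{r\}$. Wherever $r$ lies, this gives $|A|-1\le|B|+2y(B)$. Hence $y(B)\ge K-\frac12$, and $\mathrm{opt}(G)\ge K$.

For the reverse inequality, take the straight tracks and any centers. For $\lambda=0,2,\dots,p-2$, add the shift edge from $(0,\lambda)$ to $(1,\lambda+1)$. This merges the lanes into $p/2$ trees with one branch vertex each. Connect these branch vertices, the centers and the vertices of $C$ by a path in the clique. The resulting spanning tree has $p/2+j=K$ branch vertices. □

### 4.2. A random decoy

Make the following choices independently.

(a) At each place with shift edges, select the shift edges or the straight edges by a fair coin.

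(b) Choose each center $v_i$ uniformly among the $M$ hubs of zone $i$.

(c) Let each free vertex pick one of $p$ *cycle labels*, with probability $1/(2p)$ each, or one of the $j$ zones, with probability $1/(2j)$ each.

Assign two reserved vertices to each cycle label. Let $F$ consist of the lanes, the stars, the path $v_1v_2\cdots v_j$, and the following edges of the clique. For each label, form a cycle on $v_1$, the two reserved vertices of the label and the free vertices that picked it. Attach each free vertex that picked zone $i$ to $v_i$ as a leaf.

The components of $F$ are the $p$ lanes and one further component with exactly $p$ cycles, which are edge-disjoint. Hence $|F|=n-(p+1)+p=n-1$. So $F$ is a decoy, and its branch vertices are exactly the $j$ centers.

**Lemma 3.** *For every fixed nonempty $S\subseteq V$,*

$$\Pr\big[\,|F\cap E(S)|\ge|S|\,\big]\le(80\ell/w)^j .$$

**Proof.** Let $F[S]$ be the subgraph of $F$ induced by $S$. The difference $|F\cap E(S)|-|S|$ equals the number of cycles of $F[S]$ minus its number of components. If it is nonnegative, then:

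(α) $S$ contains one of the $p$ cycles;

(β) $F[S]$ has at most $p$ components;

(γ) $S$ is disjoint from some lane.

Here (γ) holds because one of the at most $p$ components of $F[S]$ lies outside the lanes.

Suppose first that at least $8\Lambda$ free vertices lie outside $S$. As $p\le2^\ell$, the probability of (α) is at most

$$p\Big(1-\frac1{2p}\Big)^{8\Lambda}\le p\,e^{-4jw\ell}\le w^{-j}.$$

We may therefore assume that $S$ contains at least $8\Lambda$ free vertices.

Let $H_t\subseteq\mathbb Z_p$ be the set of positions of the hubs of column $t$ that lie in $S$, and put $H_0=\emptyset$. Let $R_i$ be the number of hubs of zone $i$ in $S$, and put $R=\sum_iR_i$. A track has an *entry* at column $t$ if its hub in column $t$ lies in $S$, and either $t=1$ or its hub in column $t-1$ does not lie in $S$. Consider three events:

- $\mathcal E_1$: the tracks have at most $p+j$ entries in total;
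- $\mathcal E_2$: some track has at most $j$ hubs in $S$;
- $\mathcal E_3$: at most $p$ free vertices of $S$ are leaves attached to centers outside $S$.

A center takes part in at most one entry, as the earlier or the later hub. Entries in which no center takes part belong to distinct components of $F[S]$. Thus (β) implies $\mathcal E_1$. It also implies $\mathcal E_3$, because the vertices counted there are isolated in $F[S]$. Finally, (γ) implies $\mathcal E_2$.

The events $\mathcal E_1$ and $\mathcal E_2$ depend only on (a), and $\mathcal E_3$ depends only on (b) and (c). The probability in the lemma is therefore at most $\Pr[\mathcal E_1\cap\mathcal E_2]\Pr[\mathcal E_3]$.

*The events $\mathcal E_1$ and $\mathcal E_2$.* Let $\Delta_t\in\mathbb Z_p$ be the total shift selected in column $t$. These variables are independent. Each is the residue of a uniform element of $\{0,\dots,2^\ell-1\}$. Since $p\le2^\ell<2p$, it takes every value with probability at least $1/(2p)$.

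Call column $t$ *heavy* if $|H_t|>p/2$, and let $h$ be the number of heavy columns. Fix a track by its initial vertex, and let $U$ be its number of hubs in $S$. Given the earlier shifts, its hub in a heavy column lies in $S$ with probability at least $1/4$. Hence $\mathbb E[2^{-U}]\le(7/8)^h$. Markov's inequality and a union bound over the tracks give

$$\Pr[\mathcal E_2]\le p\,2^je^{-h/8}.$$

The number of entries at column $t$ is $X_t=|H_t\setminus(H_{t-1}+\Delta_t)|$. The variables $X_t$ are independent and lie in $[0,p]$. Unless column $t-1$ is heavy, $\mathbb E[X_t]\ge|H_t|/4$. Therefore $\sum_t\mathbb E[X_t]\ge(R-ph)/4$. Using $e^{-u}\le1-u/2$ on $[0,1]$, we obtain

$$\Pr[\mathcal E_1]\le e^{(p+j)/p}\prod_t\mathbb E\big[e^{-X_t/p}\big]\le\exp\Big(1+\frac j2-\frac R{8p}+\frac h8\Big).$$

Let $\pi=\Pr[\mathcal E_1\cap\mathcal E_2]$. Multiplying the two bounds eliminates $h$. As $2e^{3/2}<9$, it gives

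$$\pi^2\le\Pr[\mathcal E_1]\Pr[\mathcal E_2]\le p\,9^je^{-R/(8p)}.$$

Since $\pi\le1$ and $p\le2^\ell$,

$$\pi\le(\pi^2)^{1/(2\ell)}\le\sqrt2\cdot3^je^{-R/(16p\ell)}\le5^je^{-R/(16p\ell)}.$$

*The event $\mathcal E_3$.* Condition on (b), and let $\kappa$ be the number of centers outside $S$. The number $\xi$ of vertices counted in $\mathcal E_3$ is binomial, with at least $8\Lambda$ trials and success probability $\kappa/(2j)$. For $\kappa\ge1$, using $p\le M$,

$$\Pr[\xi\le p]\le2^p\,\mathbb E[2^{-\xi}]\le2^p\Big(1-\frac\kappa{4j}\Big)^{8\Lambda}\le2^pe^{-2\kappa M}\le M^{-\kappa}.$$

The final bound also holds for $\kappa=0$. The centers are independent, and $v_i\in S$ with probability $R_i/M$. Hence

$$\Pr[\mathcal E_3]\le\mathbb E[M^{-\kappa}]\le\prod_{i=1}^j\frac{R_i+1}{M}.$$

For $a\ge1$ and $u\ge0$ we have $(u+1)e^{-u/a}\le a$. Consequently,

$$\pi\Pr[\mathcal E_3]\le\prod_{i=1}^j\frac{5(R_i+1)\,e^{-R_i/(16p\ell)}}{M}\le\Big(\frac{80p\ell}{M}\Big)^j=\Big(\frac{80\ell}{w}\Big)^j.\qquad\square$$

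**Proof of Theorem 3.** Lemma 2 gives the first two assertions. A family of SECs that cuts off all decoys with $j$ branch vertices cuts off $F$ with probability one. By Lemma 3, it has at least $(w/(80\ell))^j$ members. It remains to use $w\ge n/(60jp\ell)$. □

### 4.3. Consequences

Under the hypotheses of Theorem 3, the upper bound of Theorem 1 exceeds the lower bound by a factor $n\,2^{O(j)}$ when $K-j$ is bounded. It exceeds it by a factor $O(n\log^{2j}n)$ when $j$ is bounded. We single out two cases.

**Corollary 1.** *(i) For $j\ge1$ and $n\ge60j$, there is an $n$-vertex graph with $\lceil\mathrm{lb}^0_r(G)\rceil=\mathrm{opt}(G)=j+1$ for every $r$, and with $\sigma_j(G)\ge(n/(9600j))^j$. For $j=\lfloor n/19200\rfloor$ this is $2^{\Omega(n)}$.*

*(ii) For all $a>0$ and $0<\varepsilon<1$, there is a constant $j$ with the following property. For all large $n$, some $n$-vertex graph has $\lceil\mathrm{lb}^0_r(G)\rceil=\mathrm{opt}(G)=\lfloor n^{1-\varepsilon}\rfloor$ for every $r$, while the integer program (2)–(4) with any $n^a$ SECs has optimum at most $j$.*

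**Proof.** For (i), apply Theorem 3 with $K=j+1$, so that $p=2$ and $\ell=1$. For (ii), fix an integer $j>a/\varepsilon$ and take $K=\lfloor n^{1-\varepsilon}\rfloor$. For large $n$, Theorem 3 applies and gives $\sigma_j(G)\ge n^{\varepsilon j-o(1)}>n^a$. □

In (ii), the exponent $1-\varepsilon$ cannot be replaced by $1-o(1)$. If the hybrid bound is $n^{1-o(1)}$, then Theorem 1 shows that $n^{1+o(1)}$ SECs prove any constant bound.

## 5. Projection of the hybrid formulation

By Theorem 2(ii), a family of polynomially many undirected cuts that closes the gap on $G_k$ must contain a cut with $\Omega(n)$ branch variables. We now give cuts that do close it. Let $Z\subsetneq S\subseteq V$, and choose $W_v\subseteq\delta(v)$ for each $v\in Z$. Consider

$$x\Big(E(S)\setminus\bigcup_{v\in Z}W_v\Big)+\sum_{v\in Z}\big(x(W_v)-1-(|W_v|-1)\,y_v\big)\le|S|-1. \tag{8}$$

For $Z=\emptyset$, these inequalities include the SECs.

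**Theorem 4.** *Let $(x,y)\in[0,1]^E\times[0,1]^V$ satisfy (2)–(4), and let $r\in V$. There is a vector $z\ge0$ satisfying (5)–(7) if and only if all inequalities (8) with $r\in S\setminus Z$ hold. For rational $(x,y)$, a violated one can be found in polynomial time.*

**Proof.** Suppose that $z$ exists. By (2), (5) and (6), the arcs entering $r$ have value zero. So the arcs with head in $S$ have total value $|S|-1$.

Inequality (7) also holds, trivially, for $|W|\le1$. Hence the arcs entering $v\in Z$ along edges of $W_v$ have total value at least $x(W_v)-1-(|W_v|-1)y_v$. Both arcs of an edge of $E(S)\setminus\bigcup_vW_v$ have their heads in $S$. No arc is counted twice, so (8) follows.

Conversely, for $v\ne r$ and $F\subseteq E$, define

$$\varphi_v(F)=\max\Big\{0,\ \max_{W\subseteq F\cap\delta(v)}\big(x(W)-1-(|W|-1)y_v\big)\Big\}.$$

The inner maximum equals $y_v-1+\sum_{e\in F\cap\delta(v)}\max\{0,x_e-y_v\}$. Thus $\varphi_v$ is a convex function of a sum of nonnegative weights, and so it is supermodular. Also $\varphi_v(\emptyset)=0$, and $\varphi_v\le1$ by (3) and the bounds.

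Put $g_v(F)=1$ if $\delta(v)\subseteq F$, and $g_v(F)=\varphi_v(F)$ otherwise. Then $g_v$ is supermodular, since $g_v-\varphi_v$ is a nonnegative multiple of the indicator of $\delta(v)\subseteq F$.

Given $F\subseteq E$, let

$$S=\{r\}\cup\{v:\delta(v)\not\subseteq F\},\qquad Z=\{v\in S\setminus\{r\}:\varphi_v(F)>0\}.$$

For $v\in Z$, let $W_v\subseteq F\cap\delta(v)$ attain the maximum in $\varphi_v(F)$. Since $E\setminus F\subseteq E(S)\setminus\bigcup_vW_v$, constraints (8) and (2) give

$$x(F)\ge n-|S|+\sum_{v\in Z}\varphi_v(F)=\sum_{v\ne r}g_v(F). \tag{9}$$

Equality holds for $F=E$.

We use the standard fact that, for supermodular functions vanishing on $\emptyset$, the base polytope of their sum is the Minkowski sum of their base polytopes [6]. It yields vectors $\zeta^v\in\mathbb R^E$ with

$$x=\sum_{v\ne r}\zeta^v,\qquad \zeta^v(F)\ge g_v(F)\ \text{ for all }F\subseteq E,\qquad \zeta^v(E)=1.$$

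Each $\zeta^v$ is nonnegative and has $\zeta^v(\delta(v))\ge1$, so it is supported on $\delta(v)$. Set $z_{uv}=\zeta^v_{uv}$ for $v\ne r$, and $z_{ur}=0$. Then (5) and (6) hold. For $W\subseteq\delta(v)$, the arcs leaving $v$ along $W$ have total value

$$x(W)-\zeta^v(W)\le x(W)-\varphi_v(W)\le1+(|W|-1)y_v,$$

which is (7).

Finally, $x(F)-\sum_{v\ne r}g_v(F)$ is submodular in $F$, so it can be minimized in polynomial time [9]. If the minimum is nonnegative, then $z$ exists as above. Otherwise a minimizer violates (9), and the inequality (8) built from it is violated. □

**Corollary 2.** *All inequalities (8) are valid for the points $(x^T,y^T)$ of spanning trees. The linear program given by (2)–(4), (8) and the bounds has value at least $\max_r\mathrm{lb}_r(G)$, and it can be solved in polynomial time.*

**Proof.** The point of a spanning tree extends to a solution of (5)–(7) for every root, and every inequality (8) has some $r\in S\setminus Z$. Validity and the bound thus follow from Theorem 4. Constraints (3) are separated by sorting, and (8) by applying Theorem 4 to each root. Polynomial separation gives polynomial optimization [9]. □

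On $G_k$, a single inequality (8) suffices. Let $Z$ be the set of hubs, let $S$ consist of $Z$ and the ring, and let $W_v$ contain the two edges from $v$ to $A$. Adding (3) for the vertices named $c$ or $c'$ gives $x(E)\le10(k+1)-1+y(B)$. By (2), this is $y(B)\ge k+1$.

## 6. Conclusions

The advantage of the hybrid formulation cannot always be recovered by better branching or general-purpose cuts. To reach a bound that the hybrid relaxation gives without any SEC, the undirected formulation may need exponentially many SECs. When $j$ or $K-j$ is bounded, enumerating candidate sets of branch vertices is essentially the best it can do in the worst case. Inequalities (8) remove this obstacle, together with the need to choose a root.

These are worst-case results, and we have not tested inequalities (8) on the benchmark instances. When both $j$ and $K-j$ are large, Theorems 1 and 3 leave a gap, which remains open.

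## References

[1] Bodur M, Dash S, Günlük O. Cutting planes from extended LP formulations. Math Program 2017;161:159–92.

[2] Carrabs F, Cerulli R, Gaudioso M, Gentili M. Lower and upper bounds for the spanning tree with minimum branch vertices. Comput Optim Appl 2013;56:405–38.

[3] Chvátal V, Cook W, Hartmann M. On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl 1989;114/115:455–99.

[4] Dadush D, Tiwari S. On the complexity of branching proofs. In: 35th Computational Complexity Conference; 2020. arXiv:2006.04124.

[5] Dey SS, Dubey Y, Molinaro M. Lower bounds on the size of general branch-and-bound trees. Math Program 2023;198:539–59.

[6] Edmonds J. Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. New York: Gordon and Breach; 1970. p. 69–87.

[7] Edmonds J. Matroids and the greedy algorithm. Math Program 1971;1:127–36.

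[8] Gargano L, Hell P, Stacho L, Vaccaro U. Spanning trees with bounded number of branch vertices. In: Automata, languages and programming. Berlin: Springer; 2002. p. 355–65.

[9] Grötschel M, Lovász L, Schrijver A. Geometric algorithms and combinatorial optimization. Berlin: Springer; 1988.

[10] Kaibel V, Weltge S. Lower bounds on the sizes of integer programs without additional variables. Math Program 2015;154:407–25.

[11] Lucena A, Maculan N, Simonetti L. Reformulations and solution algorithms for the maximum leaf spanning tree problem. Comput Manage Sci 2010;7:289–311.

[12] Marín A. Exact and heuristic solutions for the minimum number of branch vertices spanning tree problem. Eur J Oper Res 2015;245:680–9.

[13] Melo RA, Samer P, Urrutia S. An effective decomposition approach and heuristics to generate spanning trees with a small number of branch vertices. Comput Optim Appl 2016;65:821–44.

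[14] Silvestri S, Laporte G, Cerulli R. A branch-and-cut algorithm for the minimum branch vertices spanning tree problem. Comput Oper Res 2017;81:322–32.

[15] Vercesi E, Buchanan A. The Dantzig-Fulkerson-Johnson TSP formulation is easy to solve for few subtour constraints. Preprint, Optimization Online; 2024.
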